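# Statistical Privacy for Dependent Entries and Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical privacy measures what an adversary who knows the distribution of a database can learn about one of its entries. Breutigam and Reischuk determined the privacy curve of a single property query answered on a subsample. They assume independent entries that all have the property with the same probability.

This paper removes these restrictions. The entries may have different distributions and may depend on each other, subject to a stability condition. The condition holds for dependency graphs of bounded degree, mixing Markov chains and ferromagnetic Ising models in a field. The adversary may choose a polynomially growing number of queries and their sampling rates adaptively, with or without replacement. We prove upper and lower bounds by Gaussian privacy curves whose parameter is an explicit function of first and second moments. For a fixed number of queries the error term has optimal order, and so does the condition on the sample sizes. Finally, we compare independent with dependent entries, and exact answers with subsampling.

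## 1 Introduction

A medical register contains people with very different risks of a disease. Some of them are related or have infected each other. Researchers query the register repeatedly and choose each question after seeing the earlier answers. How much do these answers reveal about one person?

*Differential privacy* [9] protects an entry even against an adversary who knows all the others. Distributional notions [1,2,7] take his uncertainty into account and can therefore allow more accurate answers. We use *statistical privacy* as defined by Breutigam and Reischuk [3]. Their main theorem gives the exact privacy curve for one property query, answered on a sample drawn without replacement, when all entries have the property independently with the same probability. They leave composition and sampling with replacement open.

Their subsequent paper [4] bounds the amplification by several sampling methods for independent entries, and [5] treats parallel composition. Upper bounds for counts with different probabilities appear in [7]. For locally dependent data, Grining and Klonowski [11] use a normal approximation whose error is added to $\delta$, which excludes very small $\delta$. Noise mechanisms for correlated data are analyzed in [10,19]. Sharp constants have been studied in the shuffle model, where messages are independent [17,20]. The closest result of this kind is due to Shvets [17]. For one histogram of independent messages of two types, he linearizes the likelihood ratio and identifies the inverse covariance as the relevant quantity. He obtains the curve for $\varepsilon=O(n^{-1/2})$ up to an additive error $O(1/n)$.

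Our goal is a sharp formula for dependent entries and adaptive queries that remains valid for very small $\delta$. Suppose that $q$ property queries are answered on fresh samples of sizes $m_1,\dots,m_q$ from a database of size $n$. Let $N$ be the vector of true counts and $\pi_t=\mathbf E N_t/n$. Let $\Delta$ be the change in the conditional expectation of $N$ when the critical entry changes its value. For sampling without replacement put
$$\sigma^2=\Delta^{\mathsf T}\Big(\operatorname{Cov}N+\operatorname{diag}\Big(n\pi_t(1-\pi_t)\frac{n-m_t}{m_t}\Big)\Big)^{-1}\Delta .$$

We show that the privacy curve is that of a Gaussian mechanism with parameter $\sigma$, up to an error of lower order (Theorems 1 and 2). Suppose, for example, that $q$ and the stability parameter are fixed and that all $\pi_t$ and $m_t/n$ stay away from $0$ and $1$. Then the optimal $\varepsilon$ is determined up to $O(\ln(1/\delta)/n)$ for all $e^{-cn}\le\delta\le n^{-2}$, while its typical size is $\sqrt{\ln(1/\delta)/n}$. The theorems also allow $q$ to grow up to order $(n/\ln(1/\delta))^{1/6}$. In the special case of [3], the finite sum given there remains the exact value. We use it to show that the order of our error cannot be improved.

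The proof uses the saddle point method for local limit theorems, as in [6]. Deriving normal limits from the absence of complex zeros is also a known idea, see [13]. Adaptivity is handled by reduction to fully adaptive Gaussian composition [12,18].

Section 2 describes the databases and queries, and Section 3 the privacy curves. The main theorems are proved in Section 4. Sections 5 and 6 discuss consequences and optimality, and Section 7 lists open problems.

## 2 Databases and Queries

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute as well. We write $\langle g,h\rangle=\sum_u g_uh_u$ and $\operatorname{osc}f=\max_{w,w'}|f(w)-f(w')|$.

A database is a random sequence $I_1,\dots,I_n$ of entries from a finite set $W$, whose size plays no role. Its distribution $\mu$ has marginals $\mu_i$ with average $\bar\mu=\frac1n\sum_i\mu_i$. We fix a critical entry $j$ and two values $a,b\in\operatorname{supp}\mu_j$. Conditioning on $I_j=a$ is denoted by $\mathbf P_a$ and $\mathbf E_a$. Every statement about $a$ also applies to $b$.

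Some restriction on $\mu$ is needed, since no privacy is left if all entries are copies of each other.

**Definition 1 (Stable Distribution).** For $f:W\to\mathbb C$ let
$$S_f=\sum_i f(I_i),\qquad Z(f)=\mathbf E\,e^{S_f},\qquad Z_{i,w}(f)=\mathbf E[e^{S_f}\mid I_i=w].$$
For $K\ge1$ the distribution $\mu$ is **$K$-stable** if $|Z_{i,w}(f)|\le2|Z(f)|$ for all $i$, all $w\in\operatorname{supp}\mu_i$ and all $f$ with $\|f\|_\infty\le1/K$.

A *dependency graph* is a graph on $\{1,\dots,n\}$ such that any two disjoint sets of entries with no edge between them are independent. Independent families of at most $d$ members, with arbitrary joint distributions, have such a graph of maximum degree less than $d$. The case $d=1$ covers all product distributions.

**Lemma 1.** *The distribution $\mu$ is $K$-stable in each of the following cases.*

1. *It has a dependency graph of maximum degree less than $d$, and $K=7d$.*
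2. *The entries form a Markov chain, for $l=i\pm1$ any two conditional distributions of $I_l$ given $I_i$ have total variation distance at most $1-\gamma$, and $K=40/\gamma^2$.*
3. *For some $0<r\le1$ we have $\mathbf E\prod_i e^{f_i(I_i)}\ne0$ whenever all $\|f_i\|_\infty\le r$, all nonzero marginal probabilities are at least $p$, and $K=16/(r^2p)$.*

The proofs of cases 1 and 3 adapt known arguments, compare [16] and [15] respectively.

*Proof.* (1) Let $\|f\|_\infty\le1/K$ and $y_l=e^{f(I_l)}-1$, so $|y_l|\le1/(6d)$. Put $\Pi_A=\prod_{l\in A}(1+y_l)$, and let $B^+$ be the set $B$ together with its neighbors. We show by induction on $|A|$ that every function $G$ of the entries in a set $B$ satisfies
$$|\mathbf E[G\,\Pi_A]|\le2^{|A\cap B^+|/d}\;\mathbf E|G|\;|\mathbf E\Pi_A| .$$
If $k=|A\cap B^+|$ is zero, this follows from independence. Otherwise choose $l\in A\cap B^+$ and put $A'=A\setminus\{l\}$. The induction hypothesis for $G$, $Gy_l$ and $y_l$ gives
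$$|\mathbf E[G\Pi_A]|\le2^{(k-1)/d}\big(1+\tfrac1{3d}\big)\mathbf E|G|\,|\mathbf E\Pi_{A'}|,\qquad |\mathbf E\Pi_A|\ge\big(1-\tfrac1{3d}\big)|\mathbf E\Pi_{A'}| .$$
The inequality $\frac{3d+1}{3d-1}\le2^{1/d}$ completes the step. Now take $A=\{1,\dots,n\}$ and $G=\mathbf 1\{I_i=w\}/\mu_i(w)$.

(2) Let $\|f\|_\infty\le1/K$ and $h_i(w)=\mathbf E[\exp\sum_{l>i}f(I_l)\mid I_i=w]$. We claim that $h_i$ has no zero and that $\operatorname{osc}h_i\le\frac\gamma8\min|h_i|$. This is clear for $i=n$. Assume it for $i+1$ and rescale so that $\min|h_{i+1}|=1$. Then $|e^fh_{i+1}-h_{i+1}|\le2\|f\|_\infty$, and averaging over one step of the chain gives
$$\operatorname{osc}h_i\le(1-\gamma)\tfrac\gamma8+4\|f\|_\infty,\qquad\min|h_i|\ge1-\tfrac\gamma8-2\|f\|_\infty .$$
This proves the claim for $i$. The same holds for the function $h_i^-$ defined by the entries before $i$. Since $Z_{i,w}=e^{f(w)}h_i(w)h_i^-(w)$, we get $|Z_{i,w'}/Z_{i,w}-1|\le e^{1/20}(9/8)^2-1<\frac12$. Averaging over $w'$ yields $|Z|\ge|Z_{i,w}|/2$.

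(3) For $\|f\|_\infty\le r/2$ put $Q(f)=\mu_i(w)Z_{i,w}(f)/Z(f)$. Take all $f_l=f$ and add $\ln(1+x)$ to $f_i(w)$. The hypothesis gives $1+xQ(f)\ne0$ for $|x|\le r/4$, so $|Q(f)|\le4/r$. By the Schwarz lemma, $|Q(f)-\mu_i(w)|\le16\|f\|_\infty/r^2$. This is at most $p$ if $\|f\|_\infty\le1/K$. ∎

Case 3 includes the Ising distributions on $\{0,1\}^n$,
$$\mu(x)\propto\exp\Big(\sum_{i<l}J_{il}\mathbf 1\{x_i=x_l\}-\sum_ih_ix_i\Big),\qquad J_{il}\ge0,\quad h_i\ge h>0 .$$
By the Lee–Yang theorem [14], the normalizing sum is nonzero for all complex $h_i$ with positive real part. Hence one may take $r=\min\{1,h/3\}$.

From now on $\mu$ is $K$-stable. For $g:W\to\mathbb C$ let $[g]^2=n\operatorname{Var}_{\bar\mu}g$.

**Lemma 2.** *The function $\varphi=\ln Z$ is analytic for $\|f\|_\infty\le1/K$. For $\|f\|_\infty\le1/(4K)$ its derivatives satisfy*
$$|\partial_w\varphi(f)-n\bar\mu(w)|\le3K\|f\|_\infty\,n\bar\mu(w),\tag{1}$$
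$$|g^{\mathsf T}\varphi''(f)h|\le4K[g][h],\qquad|g^{\mathsf T}(\varphi''(f)-\varphi''(0))h|\le16K^2\|f\|_\infty[g][h].\tag{2}$$
*In the same range, the linear form $\Delta_a(f)=\mathbf E_aS_f-\mathbf ES_f$ satisfies*
$$|\Delta_a(f)|\le2K\operatorname{osc}f,\qquad\Big|\frac{Z_{j,a}(f)}{Z(f)}-1-\Delta_a(f)\Big|\le4K^2(\operatorname{osc}f)^2.\tag{3}$$

*Proof.* We have $\partial_wZ=\sum_i\mu_i(w)Z_{i,w}$, so $|\partial_wZ|\le2n\bar\mu(w)|Z|$. Since $Z(0)=1$, Gronwall's inequality along segments shows that $Z$ has no zero. Thus $|\partial_w\varphi|\le2n\bar\mu(w)$, and the Schwarz lemma gives (1).

Let $\|f\|_\infty\le1/(2K)$. Cauchy's estimate in all directions of sup norm one bounds the absolute sum of row $w$ of $\varphi''(f)$ by $4Kn\bar\mu(w)$. The Schwarz lemma then bounds that of $\varphi''(f)-\varphi''(0)$ by $16K^2\|f\|_\infty n\bar\mu(w)$. Both matrices are symmetric. They annihilate constants because $\sum_w\partial_w\varphi=n$. So (2) follows by centering $g,h$ and applying the Cauchy–Schwarz inequality.

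The quotient in (3) is bounded by $2$ and does not change when a constant is added to $f$. Subtract one value of $f$ and apply Cauchy's estimates to the power series of $x\mapsto Z_{j,a}(xf)/Z(xf)$. ∎

**Definition 2 (Plans and Strategies).** A **sampled query** consists of a property $U\subseteq W$, a size $m\le n$, and the choice of sampling with or without replacement. Its answer is the number of entries with property $U$ in a fresh uniform sample of size $m$. A **plan** is a sequence of $q$ sampled queries. A **strategy** chooses the $t$-th of $q$ sampled queries as a function of the earlier answers. The vector $Y$ of all answers is the **transcript**.

We extend a strategy to all integer answers by treating a value outside $\{0,\dots,m\}$ like the nearest value inside. Every $y\in\mathbb Z^q$ then determines one of finitely many *plans of the strategy*. The strategy produces $y$ with the same probability as this plan does.

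## 3 Privacy

We apply the definition of [3] to the whole transcript. For dependent entries it includes what the adversary learns about $I_j$ through other entries.

**Definition 3 (Privacy Curve).** The privacy loss of a transcript $y$ is $\mathcal L(y)=\ln\big(\mathbf P_a(Y=y)/\mathbf P_b(Y=y)\big)$. The **privacy curve** is
$$\delta(\varepsilon)=\max_S\big(\mathbf P_a(Y\in S)-e^\varepsilon\mathbf P_b(Y\in S)\big)=\mathbf E_a\big(1-e^{\varepsilon-\mathcal L(Y)}\big)_+ .$$
Its inverse is $\varepsilon(\delta)=\inf\{\varepsilon\ge0:\delta(\varepsilon)\le\delta\}$.

Thus $(\varepsilon,\delta)$-statistical privacy holds exactly if $\delta(\varepsilon)\le\delta$ for all $j,a,b$. The curve of a randomized adversary is an average over deterministic ones, so it needs no separate treatment.

Let $\zeta$ be standard normal with distribution function $\Phi$. For real $\varepsilon$, the Gaussian privacy curve [8] is
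$$G_\sigma(\varepsilon)=\mathbf E\big(1-e^{\varepsilon-\sigma\zeta-\sigma^2/2}\big)_+=\Phi\Big(\frac\sigma2-\frac\varepsilon\sigma\Big)-e^\varepsilon\,\Phi\Big(-\frac\sigma2-\frac\varepsilon\sigma\Big),$$
where the first expression also covers $\sigma=0$. Its inverse $\varepsilon_\sigma(\delta)$ is defined as above. The next lemma is a form of fully adaptive Gaussian composition [12,18]. We include the short proof.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_q$ be independent standard normal variables and let $\gamma_t$ be a function of $\zeta_1,\dots,\zeta_{t-1}$. Assume that always $\sigma_-^2\le\sum_t\gamma_t^2\le\sigma_+^2$. Then $T=\sum_t(\gamma_t\zeta_t+\gamma_t^2/2)$ satisfies*
$$G_{\sigma_-}(\varepsilon)\le\mathbf E(1-e^{\varepsilon-T})_+\le G_{\sigma_+}(\varepsilon).$$

*Proof.* We have $\mathbf E\,G_s(\varepsilon-\gamma\zeta-\gamma^2/2)=G_{\sqrt{s^2+\gamma^2}}(\varepsilon)$, and $G_s$ increases with $s$ by Jensen's inequality. Let $T_t$ be the partial sums of $T$ and put $s_t^2=(\sigma^2-\sum_{l\le t}\gamma_l^2)_+$. Then $G_{s_t}(\varepsilon-T_t)$ is a submartingale that starts at $G_\sigma(\varepsilon)$. For $\sigma=\sigma_-$ its last value is $(1-e^{\varepsilon-T})_+$. For $\sigma=\sigma_+$ it is a martingale, and its last value is at least $(1-e^{\varepsilon-T})_+$. ∎

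## 4 Subsampling

We first estimate the probability and the privacy loss of each single transcript. Since these estimates hold pointwise, they carry over from plans to strategies.

### 4.1 Parameters of a Plan

Consider a plan with properties $U_t$ and sizes $m_t$. Let $N_t$ be the number of entries in $U_t$, and put
$$\pi_t=\bar\mu(U_t),\qquad v_t=n\pi_t(1-\pi_t),\qquad\lambda_t=m_t/n .$$
Let $\nu_t=\lambda_t(1-\lambda_t)$ for sampling without replacement and $\nu_t=\lambda_t$ for sampling with replacement. We assume $v_t\nu_t>0$. The *weight* $\omega_t=\lambda_t^2/\nu_t$ equals $m_t/(n-m_t)$ in the first case and $m_t/n$ in the second.

**Definition 4 (Gaussian Parameter).** Let
$$\Gamma=\operatorname{Cov}N+\operatorname{diag}(v_t/\omega_t),\qquad\|z\|_*^2=z^{\mathsf T}\Gamma^{-1}z .$$
The **Gaussian parameter** of the plan is $\sigma=\|\mathbf E_aN-\mathbf E_bN\|_*$. Three further quantities enter only the hypothesis and the error terms:

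- $M=\min_tv_t\nu_t$ measures the variance caused by sampling.
- $\rho=\max_{w,w'}\|(\mathbf 1_{U_t}(w)-\mathbf 1_{U_t}(w'))_t\|_*$ is the sensitivity of $N$ in the norm $\|\cdot\|_*$.
- $\tau$ is the least number $\ge1$ with $[\sum_tg_t\mathbf 1_{U_t}]^2\le\tau\,g^{\mathsf T}\Gamma g$ for all $g\in\mathbb R^q$.

For a strategy we take the minimum of $M$ and the maxima of $\rho$ and $\tau$ over its plans. The smallest and largest Gaussian parameters of its plans are denoted by $\sigma_-$ and $\sigma_+$.

For independent, identically distributed entries, $\tau=1$. For every distribution, the Cauchy–Schwarz inequality gives $\tau\le\max\{1,\sum_t\omega_t\}$. In particular, $\tau\le q$ if no sample contains more than $n/2$ entries.

Note that $M\le v_t/\omega_t\le v_t/\lambda_t$ and $\rho^2\ge1/\Gamma_{tt}$. Moreover $\Gamma_{tt}\le n^2$, and $\Gamma_{tt}\le5Kv_t/\lambda_t$ by (2). Write $\Delta_a=\mathbf E_aN-\mathbf EN$. These facts and (3) imply
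$$\frac1n\le\rho\le\sqrt{\frac qM},\qquad\frac1{v_t}\le\rho\sqrt{\frac{5K}M},\qquad\|\Delta_a\|_*\le2K\rho .\tag{4}$$

Fix $0<\theta<1$ and a sufficiently large absolute constant $C_0$, and define
$$\ell=\ln\frac n\theta,\qquad\kappa=K^2\tau q^2\sqrt{\frac\ell M},\qquad L=40q\ell,\qquad\beta=C_0K^2\tau\sqrt{\frac qM}.$$
For the rest of this section, $\kappa$ is assumed to be below a sufficiently small absolute constant, chosen after $C_0$. Since $M\le n/4$, this also makes $n$ large. We will use
$$q\beta\sqrt L=O(\kappa),\qquad K\rho\le\beta,\qquad\kappa\ge n^{-1/2}.\tag{5}$$

### 4.2 Independent Draws

We first replace the samples of fixed size by independent draws. In round $t$, each entry is drawn a Bernoulli$(\lambda_t)$ number of times if the plan samples without replacement. Otherwise it is drawn a Poisson$(\lambda_t)$ number of times. Conditioning on $m_t$ draws in every round $t$ restores the original samples.

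Round $t$ has two *cells* $u=(t,+)$ and $u=(t,-)$, namely $U_t$ and its complement. Let $\mathbf 1_u$ be the indicator of cell $u$ and $n_u\ge v_t$ its expected number of entries. We also write $\lambda_u=\lambda_t$ and $\nu_u=\nu_t$. Let $X_u$ be the number of draws in round $t$ that fall into cell $u$, and let $\Omega=\operatorname{Cov}X$.

For $\xi\in\mathbb C^{2q}$ put
$$\hat\xi_t=\lambda_t(\xi_{t,+}-\xi_{t,-}),\qquad\check\xi_t=\pi_t\xi_{t,+}+(1-\pi_t)\xi_{t,-},$$
$$\|\xi\|^2=\xi^*\Omega\,\xi,\qquad\|\xi\|_0^2=\sum_u\nu_un_u|\xi_u|^2 .$$
Conditioning on the database gives
$$\|\xi\|^2=\hat\xi^*(\operatorname{Cov}N)\hat\xi+\|\xi\|_0^2=\hat\xi^*\Gamma\hat\xi+\sum_tn\nu_t|\check\xi_t|^2 .\tag{6}$$
In particular $\|\xi\|_0\le\|\xi\|$. Finally, let
$$\Psi(\xi)=\ln\mathbf E\,e^{\langle\xi,X-\mathbf EX\rangle},\qquad R_a(\xi)=\mathbf E_ae^{\langle\xi,X\rangle}\big/\,\mathbf E\,e^{\langle\xi,X\rangle}.$$

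**Lemma 4.** *For $\|\xi\|_0\le1/\beta$ the function $\Psi$ is analytic, $|R_a(\xi)|\le2$, and*
$$|g^{\mathsf T}(\Psi''(\xi)-\Omega)h|\le\beta\,\|\xi\|_0\,\|g\|\,\|h\|,\tag{7}$$
$$R_a(\xi)=1+\langle\Delta_a,\hat\xi\rangle+O(K\rho\beta\|\xi\|^2).\tag{8}$$
*If $\xi$ is real, $\vartheta\in[-\pi,\pi]^{2q}$ and $\|\xi\|_0\le1/(4\beta)\le\|\vartheta\|_0$, then*
$$|\mathbf E_ae^{\langle\xi+\mathrm i\vartheta,X\rangle}|\le2e^{-c/\beta^2}\,\mathbf E\,e^{\langle\xi,X\rangle}.\tag{9}$$

*Proof.* The number of draws of one entry has cumulant generating function $s_u(x)=\ln(1-\lambda_u+\lambda_ue^x)$ or $s_u(x)=\lambda_u(e^x-1)$. In both cases $s_u'(0)=\lambda_u$, and $s_u''(x)=\nu_u(1+O(|x|))$ for complex $|x|\le\frac12$. With $f_\xi=\sum_us_u(\xi_u)\mathbf 1_u$ we have
$$\mathbf E\,e^{\langle\xi,X\rangle}=Z(f_\xi),\qquad\mathbf E_ae^{\langle\xi,X\rangle}=Z_{j,a}(f_\xi).$$
Put $\alpha=\sqrt{q/M}\,\|\xi\|_0\le1/(C_0K^2)$. Then $|\xi_u|\le\alpha/\sqrt q$ and $\|f_\xi\|_\infty=O(\alpha)$. So Lemma 2 applies, and the first two claims follow.

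For (7), put $F_g=\sum_u\lambda_ug_u\mathbf 1_u$ and $\tilde F_g=\sum_u(s_u'(\xi_u)-\lambda_u)g_u\mathbf 1_u$. The chain rule gives
$$g^{\mathsf T}\Psi''(\xi)h=\sum_us_u''(\xi_u)g_uh_u\langle\nabla\varphi(f_\xi),\mathbf 1_u\rangle+(F_g+\tilde F_g)^{\mathsf T}\varphi''(f_\xi)(F_h+\tilde F_h).$$
By (1), the sum over $u$ differs from its value at $\xi=0$ by $O(K\alpha)\|g\|_0\|h\|_0$.

Up to an additive constant, $F_g$ equals $\sum_t\hat g_t\mathbf 1_{U_t}$, so $[F_g]\le\sqrt\tau\|g\|$ by (6). Every $w\in W$ lies in exactly $q$ cells, and hence
$$[\tilde F_g]^2\le q\sum_un_u|s_u'(\xi_u)-\lambda_u|^2|g_u|^2=O(\alpha^2)\|g\|_0^2 .$$
By (2), the second term therefore differs from its value at $\xi=0$ by $O(K^2\tau\alpha)\|g\|\|h\|$. This proves (7) if $C_0$ is large.

For (8), note that $\Delta_a(F_\xi)=\langle\Delta_a,\hat\xi\rangle$ and $\operatorname{osc}F_\xi\le\rho\|\xi\|$. By (4),
$$\|f_\xi-F_\xi\|_\infty\le C\sum_u\nu_u|\xi_u|^2\le\frac{C\|\xi\|_0^2}{\min_tv_t}\le\rho\beta\|\xi\|_0^2\le\rho\|\xi\| .$$
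Now (8) follows from (3) and $K\rho\le\beta$.

For (9), the characteristic function of the number of draws of one entry, tilted by $\xi_u$, has modulus at most
$$\exp\big(-s_u''(\xi_u)(1-\cos\vartheta_u)\big)\le\exp(-c\nu_u\vartheta_u^2).$$
Conditioning on the database therefore bounds the left side of (9) by $Z_{j,a}(f_\xi-k)$, where $k=c\sum_u\nu_u\vartheta_u^2\mathbf 1_u$. This bound increases when $\vartheta$ is scaled down, so we may assume $\|\vartheta\|_0=1/(4\beta)$. Then all functions on the segment from $f_\xi$ to $f_\xi-k$ have sup norm at most $1/(6K)$. Stability and (1) give
$$Z_{j,a}(f_\xi-k)\le2Z(f_\xi-k)\le2Z(f_\xi)\,e^{-c\|\vartheta\|_0^2/2}.\qquad∎$$

### 4.3 The Probability of a Transcript

For $y\in\mathbb Z^q$ let $z(y)_t=y_t/\lambda_t-n\pi_t$. We call $y$ *typical* if $\|z(y)\|_*^2\le L$. Let $\mathcal N_\Gamma$ be the density of the centered normal distribution with covariance $\Gamma$.

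**Lemma 5.** *If $y$ is not typical, then $\mathbf P_a(Y=y)\le2n^qe^{-L/3}$. If $y$ is typical, then*
$$\mathbf P_a(Y=y)=e^{O(\kappa\ell)}\,\mathcal N_\Gamma(z(y))\prod_t\lambda_t^{-1},\tag{10}$$
$$\mathcal L(y)=(\Delta_a-\Delta_b)^{\mathsf T}\Gamma^{-1}z(y)+O(K\rho\kappa\sqrt\ell).\tag{11}$$

The error in (10) can exceed the privacy loss itself. For (11) we therefore have to show that most of this error is the same for $a$ and $b$.

*Proof.* Let $x_{t,+}=y_t$ and $x_{t,-}=m_t-y_t$. The total number of draws in round $t$ is independent of the database. By Stirling's formula it equals $m_t$ with probability $p_t=(2\pi n\nu_t)^{-1/2}e^{O(1/M)}\ge1/n$. Thus
$$\mathbf P_a(Y=y)=\mathbf P_a(X=x)\Big/\prod_tp_t .\tag{12}$$
Put $\xi_0=\Omega^{-1}(x-\mathbf EX)$ and $r=\|\xi_0\|$. Since $\langle g,x-\mathbf EX\rangle=\langle\hat g,z(y)\rangle$ for all $g$, equation (6) gives
$$\hat\xi_0=\Gamma^{-1}z(y),\qquad r=\|z(y)\|_*,\qquad\det\Omega=\det\Gamma\prod_t\lambda_t^2n\nu_t .\tag{13}$$
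Integrating (7) shows, for real $\xi$ with $\|\xi\|\le1/\beta$, that
$$\|\Omega^{-1}\nabla\Psi(\xi)-\xi\|\le\tfrac12\beta\|\xi\|^2,\qquad\big|\Psi(\xi)-\tfrac12\|\xi\|^2\big|\le\tfrac16\beta\|\xi\|^3 .\tag{14}$$

If $r^2>L$, take $\xi=\xi_0\sqrt L/r$. Then
$$\mathbf P_a(X=x)\le\mathbf E_ae^{\langle\xi,X-x\rangle}\le2e^{\Psi(\xi)-L}\le2e^{-L/3},$$
which proves the first claim.

Now let $r^2\le L$. By (14), the map $\xi\mapsto\xi_0+\xi-\Omega^{-1}\nabla\Psi(\xi)$ sends the real ball $\|\xi\|\le2r$ into itself. Brouwer's theorem gives a fixed point $\xi_1$, which satisfies
$$\nabla\Psi(\xi_1)=x-\mathbf EX,\qquad\|\xi_1\|\le2\sqrt L,\qquad\|\xi_1-\xi_0\|\le2\beta L .$$
Put $B=\Psi(\xi_1)-\langle\xi_1,x-\mathbf EX\rangle$. By (14) and (5),
$$B=-r^2/2+O(\beta L^{3/2})=-r^2/2+O(\kappa\ell).$$
Fourier inversion yields
$$\mathbf P_a(X=x)=\frac{e^B}{(2\pi)^{2q}}\int_{[-\pi,\pi]^{2q}}e^{-B}\,\mathbf E_ae^{\langle\xi_1+\mathrm i\vartheta,X-x\rangle}\,d\vartheta .$$
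We split this integral into three regions and compare it with
$$J=\int_{\mathbb R^{2q}}e^{-\|\vartheta\|^2/2}d\vartheta=(2\pi)^q(\det\Omega)^{-1/2}\ge(2\pi)^qn^{-2q}.$$

*Outer region.* Where $\|\vartheta\|_0>1/(4\beta)$, the integrand has modulus at most $2e^{-c/\beta^2}$ by (9). Since $\beta^{-2}\ge cL/\kappa^2$, this region contributes $O(n^{-2}J)$.

*Middle region.* The set $\|\vartheta\|_0\le1/(4\beta)$ lies inside the cube. On it the integrand equals $R_a(\xi_1+\mathrm i\vartheta)\exp(-\frac12\|\vartheta\|^2+E(\vartheta))$, where Taylor's formula and (7) give
$$|E(\vartheta)|\le\tfrac12\beta\big(2\sqrt L+\|\vartheta\|_0\big)\|\vartheta\|^2\le\tfrac14\|\vartheta\|^2 .$$
The part with $\|\vartheta\|^2>L$ therefore contributes at most
$$2e^{-L/8}\int e^{-\|\vartheta\|^2/8}d\vartheta=2\cdot4^qe^{-L/8}J=O(n^{-2}J).$$

*Inner region.* Regard $\vartheta$ as a centered normal vector with covariance $\Omega^{-1}$, and put $H=\mathbf 1\{\|\vartheta\|^2\le L\}\,e^{E(\vartheta)}$. We have shown that
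$$\mathbf P_a(X=x)=\frac{e^BJ}{(2\pi)^{2q}}\Big(\mathbf E\big[R_a(\xi_1+\mathrm i\vartheta)H\big]+O(n^{-2})\Big).\tag{15}$$
For $\|\vartheta\|^2\le L$ we have $|E(\vartheta)|\le\alpha\|\vartheta\|^2$, where now $\alpha=\frac32\beta\sqrt L=O(\kappa/q)$. The variable $\|\vartheta\|^2$ is chi-squared with $2q$ degrees of freedom, so
$$\mathbf E|H-1|^2\le\alpha^2\,\mathbf E\big[\|\vartheta\|^4e^{2\alpha\|\vartheta\|^2}\big]+\mathbf P(\|\vartheta\|^2>L)=O(\kappa^2).$$
In particular $\mathbf EH=1+O(\kappa)$. By (8) and (4), in the inner region
$$R_a(\xi_1+\mathrm i\vartheta)=1+\langle\Delta_a,\hat\xi_0\rangle+\mathrm i\langle\Delta_a,\hat\vartheta\rangle+O(K\rho\beta L).$$
The variable $\langle\Delta_a,\hat\vartheta\rangle$ has mean zero and standard deviation $\|\Delta_a\|_*\le2K\rho$. By Cauchy–Schwarz, its product with $H$ has expectation $O(K\rho\kappa)$. Furthermore, $\beta L=O(\kappa\sqrt\ell)$ and $n^{-2}\le\rho\kappa$. Hence the bracket in (15) equals
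$$\mathbf EH\cdot\big(1+\langle\Delta_a,\hat\xi_0\rangle+O(K\rho\kappa\sqrt\ell)\big).$$

Both terms after the $1$ are $O(\kappa)$, so (10) follows from (12) and (13). The quantities $B$, $J$, $\mathbf EH$ and $p_t$ do not depend on $a$, and they cancel in $\mathcal L(y)$. Finally, $\langle\Delta_a,\hat\xi_0\rangle^2\le4K^2\rho^2L\le4K\rho\beta L$. Taking logarithms therefore gives (11). ∎

### 4.4 The Privacy Curve

Summing over the transcripts leads to the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\mu$ be a $K$-stable distribution of databases of size $n$, and consider any strategy of $q$ sampled property queries. Let $0<\theta<1$ and $\ell=\ln(n/\theta)$, and assume*
$$\kappa=K^2\tau q^2\sqrt{\ell/M}\le c .$$
*Put $\eta=C\kappa\ell$ and $\eta'=CK\rho\kappa\sqrt\ell$. Then for all $\varepsilon\ge0$,*
$$e^{-\eta}\,G_{\sigma_-}(\varepsilon+\eta')-\theta\ \le\ \delta(\varepsilon)\ \le\ e^{\eta}\,G_{\sigma_+}(\varepsilon-\eta')+\theta .$$

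*Proof.* Apply Lemma 5 to each transcript with the plan it determines. At most $(n+1)^q$ transcripts are possible, so those that are not typical have total $\mathbf P_a$-probability at most $2n^q(n+1)^qe^{-L/3}\le\theta$.

We now run the same strategy on Gaussian answers. Let $\Gamma=AA^{\mathsf T}$ be the Cholesky factorization. Row $t$ of the lower triangular matrix $A$ depends only on the first $t$ queries. Take independent standard normal variables $\zeta_1,\dots,\zeta_q$. In round $t$ put $z_t=(A\zeta)_t$, and give the strategy the integer $\tilde Y_t$ nearest to $\lambda_t(z_t+n\pi_t)$.

Let $\gamma=A^{-1}(\Delta_a-\Delta_b)$. Then $\gamma_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$, and $\sum_t\gamma_t^2=\sigma^2$ for the realized plan. So Lemma 3 applies to
$$T=(\Delta_a-\Delta_b)^{\mathsf T}\Gamma^{-1}z+\sigma^2/2 .$$

The event $\tilde Y=y$ corresponds to a box with center $z(y)$ and side lengths $1/\lambda_t$. On this event $z$ has density $\mathcal N_\Gamma$, for the plan determined by $y$. Within the box,
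$$\|z-z(y)\|_*^2\le\sum_t\frac{\omega_t}{\lambda_t^2v_t}\le\frac qM\le\beta^2 .$$
Let $y$ be typical. Then the density varies on the box by a factor $e^{O(\kappa)}$, and (10) gives
$$\mathbf P_a(Y=y)=e^{O(\kappa\ell)}\,\mathbf P(\tilde Y=y).$$
Since $\sigma\le4K\rho\le4\beta$, equation (11) gives $|T-\mathcal L(y)|\le\eta'$ on the event $\tilde Y=y$.

If $\tilde Y$ is not typical, then $\sum_t\zeta_t^2=\|z\|_*^2\ge L/4$. This has probability at most $2^{q/2}e^{-L/16}\le\theta$. Summing over $y$ we obtain
$$e^{-\eta}\,\mathbf E(1-e^{\varepsilon+\eta'-T})_+-\theta\le\delta(\varepsilon)\le e^{\eta}\,\mathbf E(1-e^{\varepsilon-\eta'-T})_++\theta .$$
Lemma 3 completes the proof. ∎

For small $\delta$, all errors can be moved into $\varepsilon$.

**Theorem 2.** *Let $0<\delta\le n^{-2}$, and assume the hypotheses of Theorem 1 with $\theta=\delta/n$ and a sufficiently small absolute constant $c$. Then*
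$$\varepsilon_{\sigma_-}(\delta)-CK\rho\kappa\sqrt\ell\ \le\ \varepsilon(\delta)\ \le\ \varepsilon_{\sigma_+}(\delta)+CK\rho\kappa\sqrt\ell .$$
*In particular, every plan satisfies*
$$|\varepsilon(\delta)-\varepsilon_\sigma(\delta)|\le CK^3\tau q^2\rho\,\frac{\ln(1/\delta)}{\sqrt M}.$$

*Proof.* Let $\eta_1=\eta+2/n=O(\kappa\ell)$. Theorem 1 gives
$$\varepsilon_{\sigma_-}(e^{\eta_1}\delta)-\eta'\le\varepsilon(\delta)\le\varepsilon_{\sigma_+}(e^{-\eta_1}\delta)+\eta' .$$
Fix $\sigma\le4K\rho\le1$, and put $\varepsilon_1=\varepsilon_\sigma(e^{\eta_1}\delta)$ and $\varepsilon_2=\varepsilon_\sigma(e^{-\eta_1}\delta)$. It suffices to show $\varepsilon_2-\varepsilon_1=O(K\rho\kappa\sqrt\ell)$.

Since $\ell\le2\ln(1/\delta)$ and $\kappa$ is small, both arguments $e^{\pm\eta_1}\delta$ lie in $[\delta^2,\delta^{7/8}]$. For $x\ge0$, the definition of $G_\sigma$ gives
$$G_\sigma(\sigma x+\sigma^2/2)\le\Phi(-x),\qquad G_\sigma(\sigma x)\ge\tfrac\sigma2\,\Phi(-x-1).\tag{16}$$
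If $\sigma\le n^{-3/2}\le\rho\kappa$, the first bound gives $\varepsilon_2=O(\sigma\sqrt\ell)$, and we are done.

Otherwise $\sigma\ge\delta^{3/4}$. As $n$ is large, the second bound gives $\varepsilon_1\ge c\sigma\sqrt\ell\ge\sigma^2$. Write $G_\sigma(\varepsilon)=\int_0^\infty(1-e^{-u})\,p(\varepsilon+u)\,du$, where $p$ is the normal density with mean $\sigma^2/2$ and variance $\sigma^2$. On $[\varepsilon_1,\infty)$ its logarithmic derivative is at most $-\varepsilon_1/(2\sigma^2)$. Hence
$$e^{-2\eta_1}=\frac{G_\sigma(\varepsilon_2)}{G_\sigma(\varepsilon_1)}\le\exp\Big(-\frac{(\varepsilon_2-\varepsilon_1)\,\varepsilon_1}{2\sigma^2}\Big),$$
and so $\varepsilon_2-\varepsilon_1=O(\sigma\kappa\sqrt\ell)$. ∎

By (16), $\varepsilon_\sigma(\delta)$ has order $\sigma\sqrt\ell$ when $\sigma\ge n^{-3/2}$. The relative error is then $O(\kappa K\rho/\sigma)$. If the entries are independent and $\mu_j$ has full support, the worst pair $a,b$ has $\sigma=\rho$, and the relative error is $O(\kappa)$.

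Theorem 2 also shows that adaptivity gains nothing beyond the error term. Every strategy is matched by the fixed plan with the largest Gaussian parameter among its plans.

## 5 Independent versus Dependent Entries

Suppose that all $q$ queries ask for the same property, and write $v=v_1$. Inverting $\Gamma$ gives
$$\sigma^2=\frac{(\mathbf E_aN_1-\mathbf E_bN_1)^2}{\operatorname{Var}N_1+v/\omega},\qquad\omega=\sum_t\omega_t .\tag{17}$$
Thus the weights of the samples add. Several samples drawn without replacement act like one sample whose odds $\lambda/(1-\lambda)$ are the sum of their odds. A sample of size $m$ drawn with replacement acts like one drawn without replacement at rate $m/(n+m)$.

Now let exactly one of $a,b$ have the property. If the entries are independent and have the property with probabilities $p_1,\dots,p_n$, then
$$\sigma^{-2}=\sum_ip_i(1-p_i)+v/\omega .$$
If the adversary knows all other entries, the second term dominates, and $\sigma$ grows like $\sqrt q$ as in differential privacy. In general, $\sigma^2$ stays below $1/\sum_ip_i(1-p_i)$.

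For one sample without replacement and identical probabilities $p$, we get $\sigma^2=\lambda/(np(1-p))$. The term $v/\omega$ is then $n^2$ times the utility loss computed in [3]. This agrees with the numerical finding of [3] that subsampling and Gaussian noise perform alike at equal utility loss.

For dependent binary entries, assume that $\mu$ is invariant under a transitive group of permutations, and let $\chi=\operatorname{Var}N_1/v$. Then $|\mathbf E_aN_1-\mathbf E_bN_1|=\chi$. For one sample without replacement, (17) becomes
$$\sigma^2=\frac\lambda v\cdot\frac{\chi^2}{\lambda\chi+1-\lambda}.$$
If $\chi\ge1$, treating the entries as independent underestimates $\sigma$ by a factor between $\sqrt\chi$ and $\chi$. Families of $d$ identical entries have $\chi=d$.

## 6 Exact Answers versus Subsampling

For bounded $K$, $\tau$ and $q$, the hypothesis of Theorem 2 requires only $M\ge C\ln(1/\delta)$. The next example shows that this order is necessary. It also shows that leaving out very few entries can turn a complete disclosure into strong privacy.

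**Lemma 6.** *Let the database consist of the critical entry and $(n-1)/2$ pairs of identical twins. Each of these units is positive independently with probability $1/4$. Let $a$ be negative, $b$ positive and $\delta=n^{-2}$. Answer one query on a sample of $n-r$ entries drawn without replacement, where $r\le n/2$.*

1. *If $r=0$, the answer reveals the critical entry.*
2. *If $r\le\frac14\log_2n$, then $\varepsilon(\delta)=\Omega(n^{-1/4})$.*
3. *If $r/\ln n\to\infty$, then $\varepsilon(\delta)=(1+o(1))\,\varepsilon_\sigma(\delta)=\Theta(\sqrt{\ln n/n})$.*

*Proof.* For $r=0$, the parity of the answer is the value of the critical entry.

In general, condition on the sampled indices. If $j$ is not sampled, the answer has the same distribution for $a$ and $b$. If $j$ is sampled and $k\le r$ pairs are split, then $(-1)^Y$ has expectation $2^{-k}$ for $a$ and $-2^{-k}$ for $b$. Therefore
$$e^\varepsilon-1+\delta(\varepsilon)\ge\mathbf P_a(Y\text{ even})-\mathbf P_b(Y\text{ even})\ge2^{-r-1},$$
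which proves the second claim.

For every $r\ge1$ we have $K=14$, $\tau=1$, $M=\Theta(r)$ and $\sigma=\rho=\Theta(n^{-1/2})$. The third claim follows from Theorem 2. ∎

It remains to check the order of the error term. In the following setting Theorem 2 bounds it by $O(\ln(1/\delta)/n)$.

**Lemma 7.** *Let $n=2m$ entries be positive independently with probability $1/4$, with $a$ negative and $b$ positive. Answer one query on $m$ entries drawn without replacement. For every sufficiently small fixed $h>0$ there are $\delta=\delta_n$ such that, as $n\to\infty$,*
$$\frac{\ln(1/\delta)}n\to\tfrac43h^2+O(h^3),\qquad\varepsilon(\delta)-\varepsilon_\sigma(\delta)\to\tfrac{16}{27}h^2+O(h^3).$$

*Proof.* By the exact likelihood ratio in [3], the privacy loss at $y=(\frac14-h)m$ is
$$\varepsilon=\ln\frac{1+2h/3}{1-2h}=\tfrac83h+\tfrac{16}9h^2+O(h^3).$$
Put $\delta=\delta(\varepsilon)$. The curve is strictly decreasing where it is positive, so $\varepsilon(\delta)=\varepsilon$.

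Under $\mathbf P_a$, the probabilities of the answers are within constant factors of the binomial probabilities with parameters $m$ and $\frac14$. The loss decreases in $y$ in steps of order $1/m$. Stirling's formula therefore gives $\ln(1/\delta)=mD+O(\ln m)$, where
$$D=\tfrac83h^2+\tfrac{64}{27}h^3+O(h^4)$$
is the relative entropy of Bernoulli$(\frac14-h)$ with respect to Bernoulli$(\frac14)$. Since $\sigma^2=4/(3m)$, the bounds (16) give
$$\varepsilon_\sigma(\delta)\to\sqrt{8D/3}=\tfrac83h+\tfrac{32}{27}h^2+O(h^3).\qquad∎$$

## 7 Conclusion

For stable distributions, the statistical privacy of sampled property queries is determined to leading order by three quantities: the covariance of the true counts, the influence of the critical entry on their expectations, and the variance caused by sampling. The same formula covers different probabilities, dependent entries, both kinds of sampling and adaptive composition.

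We have not computed the absolute constants, which would be needed to certify a particular database. We also do not claim that the powers of $K$, $\tau$ and $q$ are optimal. For independent entries, unrelated properties and constant sampling rates, $\sigma^2$ has order $q/n$. It is natural to ask whether the formula remains valid until $q$ is close to $n$.
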